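# Neutral and Modular AGM Base Revision: A Voting Characterization and the Need for Non-Transitive Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AGM postulates allow a revision operator to favour symbols for their names and to discard beliefs unrelated to the input. We study operators that do neither, for finite bases in logics whose interpretations assign values independently to an infinite supply of symbols. An AGM operator is invariant under renaming (*neutral*) and revises signature-disjoint parts separately (*modular*) exactly if it selects the winners of a pairwise vote among the components of the base, with weights in an ordered abelian group. Transitivity cannot always be demanded of this vote. In the logic of equations over any finite set of at least two values, neutral modular AGM operators exist, but none is representable by total preorders. We also classify the Boolean constraint logics with constants that have bounded arity or belong to a Schaefer class. Finally, over a countably infinite domain, no neutral AGM operator satisfies Parikh's relevance postulate in DL-Lite, $\mathcal{EL}_\bot$, $\mathcal{ALC}$, $\mathcal{SHOIQ}$ or $\mathcal{SROIQ}$.

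## 1 Introduction

An agent who learns something that contradicts her beliefs has to decide what to give up. The postulates of Alchourrón, Gärdenfors and Makinson (AGM) [1] are the standard constraints on this decision. For propositional logic, Katsuno and Mendelzon [12] showed that obeying them amounts to minimizing along a total preorder on interpretations.

Outside propositional logic, AGM operators can have cyclic preferences. Delgrande, Peppas and Woltran [5, 6] exclude these operators by an additional postulate, (Acyc). Falakh, Rudolph and Sauerwald [7, 8] keep them, and represent all AGM operators in all monotonic logics by total relations that need not be transitive. They propose concrete realizations in ontology languages as a next step.

This leaves two questions. Does the exclusion of cycles lose any operator worth having? And which logics have worthwhile operators at all? The postulates alone say little here, since they are satisfied by the operator that forgets everything at the first conflict.

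We add two familiar requirements, both met by Dalal's operator [4]. Revision should not depend on the names of symbols, and it should respect a division of the beliefs into unrelated subjects, as proposed by Parikh [16]. For logics with a vocabulary in the sense of Section 2, our contributions are the following:

- We characterize the neutral modular AGM operators by weighted voting. Those representable by total preorders are exactly those that minimize a sum of costs (Theorem 3).
- We show that the logic of equations over a finite set of at least two values has neutral modular AGM operators, all of which require non-transitive preferences (Theorem 9).
- We settle existence, with and without transitivity, for Boolean constraint logics with constants that have bounded arity or belong to a Schaefer class (Theorem 13).
- We prove that neutrality, Parikh's postulate and the AGM postulates are jointly unsatisfiable in the standard ontology languages, including $\mathcal{SROIQ}$, over a countably infinite domain (Theorem 14). In first-order logic they are satisfiable.

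## 2 Preliminaries

We consider logics $(\mathcal L,\Omega,\models)$ *with a vocabulary*. There is a set $\Sigma$ of symbols, partitioned into infinite sorts, and each sort has a non-empty set of values. The set $\Omega$ of *interpretations* consists of all maps giving each symbol a value of its sort. Each sentence $\alpha$ has a finite signature $\mathrm{sig}(\alpha)\subseteq\Sigma$, whose values determine its truth.

A *renaming* is a sort-preserving permutation $\pi$ of $\Sigma$ that moves finitely many symbols. It acts on interpretations by $(\pi\omega)(\pi s)=\omega(s)$. We require that for each sentence $\alpha$ there is a sentence $\pi\alpha$ whose signature and models are the images of those of $\alpha$.

A *base* is a finite, possibly empty, set of sentences, and $[\![K]\!]$ is the set of models of a base $K$. Consistency, entailment and equivalence ($\equiv$) are defined through models. We use two families of examples.

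**Constraint logics.** Let $V=\{0,\dots,d\}$ with $d\ge1$, and let $\Lambda$ be a set of relations on $V$. The symbols of $\mathbb L_V(\Lambda)$ are variables with values in $V$. Its sentences are $x=a$ for $a\in V$, and $R(t_1,\dots,t_k)$ for $R\in\Lambda$, where each $t_j$ is a variable or a value. The *logic of equations* is $\mathbb E_V=\mathbb L_V(\{=\})$.

**Fragments of first-order logic.** Predicates and individual names are interpreted over one fixed countably infinite domain, without the unique name assumption. This includes description logics.

Let $K$ be consistent. A symbol is *essential* for $K$ if changing its value alone can turn a model into a non-model. The essential symbols form a subset $\mathrm{ess}(K)$ of $\mathrm{sig}(K)$, and their values determine modelhood.

A set $S\subseteq\Sigma$ is *separating* if combining one model of $K$ on $S$ with another outside $S$ always gives a model. Separating sets are closed under complement and, by combining twice, under finite intersection. Hence the minimal non-empty separating subsets of $\mathrm{ess}(K)$ partition it. For each such *block* $S$, we call $C=(S,\{\omega|_S:\omega\models K\})$ a *component* of $K$, and we write $\omega|_C$ for $\omega|_S$. An interpretation *satisfies* $C=(S,R)$ if $\omega|_C\in R$.

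The components depend only on $[\![K]\!]$, and $\omega\models K$ iff $\omega$ satisfies all of them. If $K_1,K_2$ are consistent and signature-disjoint, the components of $K_1\cup K_2$ are those of $K_1$ together with those of $K_2$. This is a semantic form of Parikh's finest splitting [14, 16]. We do not assume that components are definable by bases.

## 3 Base Revision in Arbitrary Logics

An *operator* maps a consistent base $K$ and a base $\Gamma$ to a base $K\circ\Gamma$. Inconsistent prior beliefs play no role here; for them one may put $K\circ\Gamma=\Gamma$. An *AGM operator* satisfies:

- **(G1)** $K\circ\Gamma\models\Gamma$.
- **(G2)** If $K\cup\Gamma$ is consistent, then $K\circ\Gamma\equiv K\cup\Gamma$.
- **(G3)** If $\Gamma$ is consistent, so is $K\circ\Gamma$.
- **(G4)** If $K\equiv K'$ and $\Gamma\equiv\Gamma'$, then $K\circ\Gamma\equiv K'\circ\Gamma'$.
- **(G5)** $(K\circ\Gamma)\cup\Gamma'\models K\circ(\Gamma\cup\Gamma')$.
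- **(G6)** If $(K\circ\Gamma)\cup\Gamma'$ is consistent, then $K\circ(\Gamma\cup\Gamma')\models(K\circ\Gamma)\cup\Gamma'$.

An *assignment* gives each consistent $K$ a total relation $\preceq_K$ on $\Omega$, with strict part $\prec_K$. A model $\omega$ of $\Gamma$ is *minimal* if $\omega\preceq_K\omega'$ for all $\omega'\models\Gamma$. The assignment is

- *faithful* if it depends only on $[\![K]\!]$, ties all models of $K$, and puts them strictly before all non-models;
- *min-friendly* if every consistent $\Gamma$ has a minimal model, and a model $\omega'$ of $\Gamma$ is minimal whenever $\omega'\preceq_K\omega$ for some minimal model $\omega$;
- *compatible* with $\circ$ if $[\![K\circ\Gamma]\!]$ is always the set of minimal models of $\Gamma$.

**Theorem 1 (Falakh, Rudolph and Sauerwald [7, 8]).** *An operator satisfies (G1)–(G6) iff it is compatible with a min-friendly faithful assignment.*

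We use only the "if" direction. An AGM operator is *total preorder representable* if it is compatible with a faithful assignment of transitive relations.

**Lemma 2 (exchange).** *Let $\circ$ be an AGM operator. If $(K\circ\Gamma)\cup\Gamma'$ and $(K\circ\Gamma')\cup\Gamma$ are both consistent, they are equivalent.*

*Proof.* By (G5) and (G6), each is equivalent to $K\circ(\Gamma\cup\Gamma')$. ∎

## 4 The Approach

We consider three further postulates, in which $K,K_1,K_2$ are consistent.

- **(N)** $\pi K\circ\pi\Gamma\equiv\pi(K\circ\Gamma)$ for every renaming $\pi$.
- **(P)** If $K_1\cup\Gamma$ and $K_2$ are signature-disjoint, then $(K_1\cup K_2)\circ\Gamma\equiv\Delta\cup K_2$ for some base $\Delta$ with $\mathrm{sig}(\Delta)\subseteq\mathrm{sig}(K_1\cup\Gamma)$.
- **(M)** If $K_1\cup\Gamma_1$ and $K_2\cup\Gamma_2$ are signature-disjoint, then $(K_1\cup K_2)\circ(\Gamma_1\cup\Gamma_2)\equiv(K_1\circ\Gamma_1)\cup(K_2\circ\Gamma_2)$.

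Postulate (N) is *neutrality*, and (P) is Parikh's relevance postulate. With $K_2=\emptyset$, (P) says that the result can be written without new symbols. *Modularity* (M) says that two unrelated revision problems may be solved separately.

**Observation.** *For neutral AGM operators, (M) implies (P) if the operator introduces no new symbols, or if the logic is a constraint logic.*

For the first case, take $\Gamma_2=\emptyset$ and use (G2). For the second, no symbol outside $\mathrm{sig}(K\cup\Gamma)$ is essential for $K\circ\Gamma$, because by (N) and (G4) we can swap it with a fresh one without changing the models. We may therefore replace such symbols by values.

The following definition treats the components of a base as voters. Each compares two interpretations on its own block.

**Definition (voting assignment, cost assignment).** A *vote* with values in a totally ordered abelian group $G$ gives an element $v_C(u,u')\in G$ to each component $C$ and each two valuations $u,u'$ of its block, such that for all renamings $\pi$,
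$$v_C(u,u')=-v_C(u',u),\qquad v_{\pi C}(\pi u,\pi u')=v_C(u,u').$$
Put $v_K(\omega,\omega')=\sum_C v_C(\omega|_C,\omega'|_C)$, summing over the components of $K$. The associated *voting assignment* is
$$\omega\preceq_K\omega'\iff v_K(\omega,\omega')\ge0.$$
It is a *cost assignment* if $v_C(u,u')=f_C(u')-f_C(u)$ for a renaming-invariant family of functions $f_C$.

Under a voting assignment, the minimal models of $\Gamma$ are those that lose no pairwise vote. Under a cost assignment, they are those that minimize $f_K(\omega)=\sum_C f_C(\omega|_C)$.

## 5 The Representation Theorem

**Theorem 3.** *Let $\circ$ be an operator for a logic with a vocabulary.*

1. *It satisfies (G1)–(G6), (N) and (M) iff it is compatible with a min-friendly faithful voting assignment.*
2. *It satisfies these postulates and is total preorder representable iff it is compatible with a min-friendly faithful cost assignment.*

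We first collect the comparisons made by $\circ$ in a free abelian group. We then show that strict comparisons never cancel, which allows us to order the group.

### 5.1 From Postulates to Assignments

Let $\circ$ be a neutral AGM operator. Write $\omega\trianglelefteq_K\omega'$ if some $\Gamma$ satisfies $\omega\models K\circ\Gamma$ and $\omega'\models\Gamma$. Write $\omega\vartriangleleft_K\omega'$ if $\Gamma$ can be chosen so that also $\omega'\not\models K\circ\Gamma$.

**Lemma 4 (symmetry).** *Let $\omega\vartriangleleft_K\omega'$, and let $\pi$ be a renaming with $\pi K\equiv K$.*

*(a) We cannot have both $\pi\omega=\omega'$ and $\pi\omega'=\omega$.*

*(b) If $\circ$ is total preorder representable, then neither $\omega'=\pi\omega$ nor $\omega'\trianglelefteq_K\pi\omega$.*

*Proof.* By (N) and (G4), $K\circ\pi\Gamma\equiv\pi(K\circ\Gamma)$ for all $\Gamma$. In particular, $\pi$ preserves $\trianglelefteq_K$ and $\vartriangleleft_K$.

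(a) Let $\Gamma$ witness $\omega\vartriangleleft_K\omega'$. If $\pi$ swaps the two interpretations, then $\omega\models(K\circ\Gamma)\cup\pi\Gamma$ and $\omega'\models(K\circ\pi\Gamma)\cup\Gamma$. Lemma 2 gives $\omega'\models K\circ\Gamma$, a contradiction.

(b) A compatible preorder contains $\trianglelefteq_K$, and its strict part contains $\vartriangleleft_K$. Either alternative would therefore give $\pi^i\omega\prec_K\pi^{i+1}\omega$ for all $i$. This is impossible because $\pi$ has finite order. ∎

Now assume (M) as well. We treat both parts of Theorem 3 together. Square brackets denote orbits under renaming.

- For part 1, let $W$ be the free abelian group on the orbits $[C,u,u']$, and put $w_C(u,u')=[C,u,u']-[C,u',u]$.
- For part 2, where $\circ$ is total preorder representable, let $W$ be the free abelian group on the orbits $[C,u]$, and put $w_C(u,u')=[C,u']-[C,u]$.

Define $w_K$ by summing over components, and let
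$$A=\{w_K(\omega,\omega'):\omega\trianglelefteq_K\omega'\},\qquad A^+=\{w_K(\omega,\omega'):\omega\vartriangleleft_K\omega'\},$$
where $K$ ranges over all consistent bases. Then $A^+\subseteq A$, and $K=\emptyset$ shows $0\in A$.

**Lemma 5 (additivity).** *$A+A\subseteq A$ and $A+A^+\subseteq A^+$.*

*Proof.* For $i=1,2$, let $\Gamma_i$ witness $\omega_i\trianglelefteq_{K_i}\omega_i'$. Choose a finite set $S_i\supseteq\mathrm{sig}(K_i\cup\Gamma_i)$ whose values determine the truth of $K_i\circ\Gamma_i$. By (N) and the invariance of $w$, we may rename the second instance so that $S_1\cap S_2=\emptyset$.

Let $\omega$ agree with $\omega_i$ on $S_i$, and let $\omega'$ agree with $\omega'_i$ on $S_i$. By (M), $\Gamma_1\cup\Gamma_2$ witnesses $\omega\trianglelefteq_{K_1\cup K_2}\omega'$, and it does so strictly if one of the $\Gamma_i$ is a strict witness. Finally,
$$w_{K_1\cup K_2}(\omega,\omega')=w_{K_1}(\omega_1,\omega_1')+w_{K_2}(\omega_2,\omega_2').\qquad∎$$

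**Lemma 6 (no cancellation).** *$0\notin A^+$.*

*Proof.* Suppose $\Gamma$ witnesses $\omega\vartriangleleft_K\omega'$ and $w_K(\omega,\omega')=0$.

In part 1, the orbits $[C,\omega|_C,\omega'|_C]$ and the orbits $[C,\omega'|_C,\omega|_C]$ form the same multiset as $C$ ranges over the components of $K$. Match equal orbits, and for each match choose a bijection between the blocks that witnesses it. Together these bijections form a sort-preserving permutation $\pi$ of $\mathrm{ess}(K)$ that permutes the components. On $\mathrm{ess}(K)$ we have $\pi\omega=\omega'$ and $\pi\omega'=\omega$. In part 2, the same argument yields such a permutation with $\pi\omega=\omega'$.

It remains to handle the other symbols. Let $X=\mathrm{sig}(\Gamma\cup(K\circ\Gamma))\setminus\mathrm{ess}(K)$. For each $x\in X$, choose a new symbol $x^*$ of the same sort, redefine
$$\omega(x^*):=\omega'(x),\qquad\omega'(x^*):=\omega(x),$$
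and let $\pi$ swap $x$ and $x^*$. On all remaining symbols, let $\pi$ be the identity and redefine $\omega'$ to agree with $\omega$.

We changed no symbol of $\Gamma$ or $K\circ\Gamma$, so still $\omega\vartriangleleft_K\omega'$. The equalities above now hold on all of $\Sigma$, and $\pi K\equiv K$. This contradicts Lemma 4(a) in part 1 and Lemma 4(b) in part 2. ∎

**Proposition 7.** *The "only if" directions of Theorem 3 hold.*

*Proof.* Let $H=\{g\in W: ng\in A\cap(-A)\text{ for some }n\ge1\}$. This is a subgroup, and $G=W/H$ is torsion-free.

Suppose $a,b\in A$ and $a+b\in H$. Then $-n(a+b)\in A$ for some $n\geq 1$. Adding $nb$ gives $-na\in A$, so $a\in H$. Thus the image of $A$ is the positive cone of a partial order on $G$ compatible with addition. Also $A^+\cap H=\emptyset$, since $a\in A^+$ and $-na\in A$ would give $0\in A^+$.

Every compatible partial order on a torsion-free abelian group extends to a compatible total order [10, Chapter III]; this uses the axiom of choice. Fix such an extension, and let $v$ be the image of $w$ in $G$. It defines a voting assignment in part 1 and a cost assignment in part 2. By construction,
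$$\omega\trianglelefteq_K\omega'\Rightarrow\omega\preceq_K\omega',\qquad \omega\vartriangleleft_K\omega'\Rightarrow\omega\prec_K\omega'.$$

So every model of $K\circ\Gamma$ is a minimal model of $\Gamma$, and lies strictly before every model of $\Gamma$ that violates $K\circ\Gamma$. Together with (G1) and (G3), this gives compatibility and min-friendliness. Faithfulness follows from $K\circ\emptyset\equiv K$ and the fact that components depend only on $[\![K]\!]$. ∎

### 5.2 From Assignments to Postulates

**Proposition 8.** *The "if" directions of Theorem 3 hold.*

*Proof.* Theorem 1 gives (G1)–(G6), and invariance of the vote gives (N). Cost assignments are transitive.

For (M), we have $v_{K_1\cup K_2}=v_{K_1}+v_{K_2}$. Hence an interpretation that is minimal for both problems $(K_i,\Gamma_i)$ is minimal for their union. Conversely, let $\omega$ be minimal for the union, and let $\omega'\models\Gamma_1$. Let $\omega''$ agree with $\omega'$ on $\mathrm{sig}(K_1\cup\Gamma_1)$ and with $\omega$ elsewhere. Then $\omega''\models\Gamma_1\cup\Gamma_2$, so
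$$0\le v_{K_1\cup K_2}(\omega,\omega'')=v_{K_1}(\omega,\omega').$$
Thus $\omega$ is minimal for the first problem, and likewise for the second. ∎

## 6 Total Preorder Representability

We now show that a logic can have operators of the first kind in Theorem 3 and none of the second.

**Theorem 9.** *Let $V$ be finite with $|V|\ge2$. The logic $\mathbb E_V$ has an AGM operator satisfying (N), (M) and (P). No AGM operator for $\mathbb E_V$ that satisfies (N) and at least one of (M) and (P) is total preorder representable.*

The construction works in a larger class of logics. Write $\wedge$ and $\vee$ for coordinatewise minimum and maximum.

**Proposition 10.** *If all relations in $\Lambda$ are closed under $\wedge$ and $\vee$, then $\mathbb L_V(\Lambda)$ has an AGM operator satisfying (N), (M) and (P).*

*Proof.* Each component $C=(S,R)$ of $K$ is defined by a base $K_C$ over $S$: take a model of $K$ and substitute its values for all variables outside $S$. Put
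$$f_C(u)=\min_{r\in R}\sum_{x\in S}|u(x)-r(x)|.$$
The relation $R$ is closed under $\wedge$ and $\vee$, and numbers satisfy
$$|(a\wedge a')-(b\wedge b')|+|(a\vee a')-(b\vee b')|\le|a-b|+|a'-b'|.$$
It follows that $f_K(\omega\wedge\omega')+f_K(\omega\vee\omega')\le f_K(\omega)+f_K(\omega')$.

For consistent $\Gamma$, let $\mathrm{Opt}(K,\Gamma)$ be the set of its models that minimize $f_K$. By the last inequality, this set is closed under $\wedge$ and $\vee$. It depends on finitely many variables, so it has a least element $\mu$. Define
$$K\circ\Gamma=\Gamma\ \cup\bigcup_{\mu\text{ satisfies }C}K_C\ \cup\ \{x=\mu(x): x\text{ lies in the block of a component violated by }\mu\}.$$
For inconsistent $\Gamma$, put $K\circ\Gamma=\Gamma$.

Postulates (G1) and (G4) are immediate, and $\mu$ witnesses (G3). If $K\cup\Gamma$ is consistent, then $\mu$ satisfies every component, which gives (G2).

For (G5) and (G6), we may assume that $(K\circ\Gamma)\cup\Gamma'$ has a model $\nu$. Each component has the same cost in $\nu$ as in $\mu$. Hence $\nu\in\mathrm{Opt}(K,\Gamma)$, and
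$$\mathrm{Opt}(K,\Gamma\cup\Gamma')=\mathrm{Opt}(K,\Gamma)\cap[\![\Gamma']\!].$$
The least element $\mu'$ of this set satisfies $\mu\le\mu'\le\nu$. On the components violated by $\mu$ we have $\mu=\nu$, and therefore $\mu'=\mu$. These components already account for the whole cost $f_K(\mu')=f_K(\mu)$, so $\mu'$ satisfies all others. Consequently $K\circ(\Gamma\cup\Gamma')\equiv(K\circ\Gamma)\cup\Gamma'$.

The construction commutes with renaming, which gives (N). For two signature-disjoint problems with consistent inputs, the set of optimal models is a product, and its least element is formed factorwise. This gives (M). No new symbols are introduced, so (P) follows. ∎

**Example.** In $\mathbb E_{\{0,1\}}$, let $K=\{x_1=y_1,\ x_2=y_2\}$, and write interpretations as $(x_1y_1,x_2y_2)$. The input $\{x_1=1,\ y_1=x_2,\ y_2=0\}$ has the models $(10,00)$ and $(11,10)$, and the operator selects the first. The input $\{x_2=1,\ y_2=0\}$ leaves the first equation alone, so it ties $(11,10)$ with $(00,10)$. Exchanging the two equations completes a cycle:
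$$(10,00)\vartriangleleft_K(11,10)\trianglelefteq_K(00,10)\vartriangleleft_K(10,11)\trianglelefteq_K(10,00).$$

The negative results for constraint logics use the following consequence of (G1), (G3) and (P).

> (†) If $K_1,K_2$ are consistent and signature-disjoint, and $\Gamma$ consists of one sentence $x=a$ for each variable $x$ of $K_1$, then $(K_1\cup K_2)\circ\Gamma\equiv\Gamma\cup K_2$.

Indeed, the base $\Delta$ from (P) is consistent, entails $\Gamma$, and mentions only variables fixed by $\Gamma$.

**Proposition 11.** *No AGM operator for $\mathbb E_V$ satisfying (N) and (P) is total preorder representable.*

*Proof.* Suppose one is. Let $n=|V|+1$ and
$$K=\{x_i=y_i:1\le i\le n\},\qquad \Gamma=\{x_1=0,\ y_n=1\}\cup\{y_i=x_{i+1}:1\le i<n\}.$$
Give all other variables the value $0$. The models of $\Gamma$ then correspond to sequences $a=(a_0,\dots,a_n)$ with $a_0=0$ and $a_n=1$, via $(x_i,y_i)=(a_{i-1},a_i)$.

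Call $i$ a *jump* of $a$ if $a_{i-1}\ne a_i$. Let $\Gamma_a$ fix $x_i=a_{i-1}$ and $y_i=a_i$ for every jump $i$. By (†),
$$K\circ\Gamma_a\equiv\Gamma_a\cup\{x_i=y_i:i\text{ is not a jump of }a\}.\tag{1}$$
In particular, $a\models K\circ\Gamma_a$.

Fix $a\models K\circ\Gamma$. Its jumps form a walk from $0$ to $1$ in $V$. Erasing loops gives distinct values $0=c_0,\dots,c_m=1$, with $0<m<n$, such that each pair $(c_{j-1},c_j)$ occurs at a jump of $a$. Let $B$ be the set of all sequences that run through $c_0,\dots,c_m$ with exactly $m$ jumps, at arbitrary positions.

Let $b\in B$. Some renaming $\pi$ permuting the pairs $(x_i,y_i)$ satisfies $\pi a\models\Gamma_b$. Thus $b\trianglelefteq_K\pi a$, and $\pi K\equiv K$. By Lemma 4(b) we cannot have $a\vartriangleleft_K b$. Hence $b\models K\circ\Gamma$ for every $b\in B$.

By (P), we may take $K\circ\Gamma$ to be a set of equations over the variables of $K$. For $i<j$, any $b\in B$ with a jump at $j$ has $b_i\ne b_j$. For $0<i<n$, the entry $b_i$ takes at least two values on $B$, because $0<m<n$. So every such equation true throughout $B$ already follows from $\Gamma$. We conclude that $K\circ\Gamma\equiv\Gamma$.

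Finally, take $e=(0,1,1,\dots,1)$ and $e'=(0,1,0,1,\dots,1)$. Then $e\models(K\circ\Gamma_e)\cup\Gamma$ and $e'\models(K\circ\Gamma)\cup\Gamma_e$. Lemma 2 gives $e'\models K\circ\Gamma_e$. By (1), $e'$ satisfies $x_2=y_2$, which is false. ∎

Theorem 9 follows from Propositions 10 and 11 and the Observation. For AGM operators, (Acyc) enforces total preorder representability [8, Section 10.1]. Adding it to (G1)–(G6), (N) and (P) therefore makes a satisfiable set of requirements unsatisfiable in $\mathbb E_V$.

## 7 Existence of Operators

An assignment yields an operator only if its sets of minimal models are definable by bases. With enough expressivity, this can be arranged.

**Proposition 12.** *First-order logic with equality, over a countably infinite domain, has a total preorder representable AGM operator satisfying (N), (M) and (P).*

*Proof.* Let $S$ be a block of $K$, and write $K$ as a sentence $K(S,T)$, where $T$ contains its other symbols. For fresh copies $S',T'$, separation says that $K(S,T)$ entails $K(S',T')\to K(S,T')$ over our domain. By Löwenheim–Skolem and compactness, this holds in all structures once a sentence "there are at least $n$ elements" is added to the premise. A Craig interpolant then defines the component using only $S$.

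Give each component cost $0$ when satisfied and $1$ otherwise. The minimal models of a consistent $\Gamma$ are defined by $\Gamma$ together with a disjunction over the sets of components of maximum size consistent with $\Gamma$. Apply Theorem 3 and the Observation. ∎

### 7.1 Propositional Fragments

A set of Boolean relations *belongs to a Schaefer class* if one of four operations preserves all its members: $\wedge$ (Horn), $\vee$ (dual Horn), ternary majority (Krom), or ternary parity (affine). Otherwise, consistency in $\mathbb L_{\{0,1\}}(\Lambda)$ is NP-hard [19].

**Theorem 13.** *Let $\Lambda$ be a set of Boolean relations that has bounded arity or belongs to a Schaefer class. Exactly one of the following holds for $\mathbb L_{\{0,1\}}(\Lambda)$.*

1. *Its bases express exactly the conjunctions of literals, or exactly the conjunctions of literals and implications $x\to y$. A total preorder representable AGM operator with (N), (M) and (P) exists.*
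2. *Its bases express exactly the conjunctions of literals and equivalences $x\leftrightarrow y$. An AGM operator with (N), (M) and (P) exists, but none with (N) and (P) is total preorder representable.*
3. *No AGM operator satisfies (N) and (P).*

*The third case includes Horn logic, affine logic, and $k$-CNF for every $k\ge2$.*

*Proof.* Inessential variables can be replaced by values, so only the expressive power of the logic matters.

First suppose that all relations are closed under $\wedge$ and $\vee$. By the standard description of sublattices of the Boolean cube, each is a conjunction of literals and implications.

Suppose some relation has non-constant coordinates $i,j$ such that $i$ implies $j$ but not conversely. Replace constant coordinates by their values, coordinates equivalent to $i$ by $x$, the other non-constant coordinates implied by $i$ by $y$, and the rest by $0$. The result defines $x\to y$. If there is no such relation, all relations are conjunctions of literals and equivalences. Then either literals suffice, or a substitution defines $x\leftrightarrow y$.

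The equivalence case is Theorem 9. In the other two cases, use Dalal's operator, whose models are $\mathrm{Opt}(K,\Gamma)$. With implications, this set is definable because it is a sublattice. With literals only, it is defined by $\Gamma$ and the literals of $K$ that $\Gamma$ does not contradict. Theorem 3 and the Observation apply.

Now suppose some $R\in\Lambda$ is not a sublattice, and that an AGM operator satisfies (N) and (P). Exchanging $0$ and $1$ if necessary, take $a,b\in R$ with $a\vee b\notin R$. Substitute values where $a$ and $b$ agree, $x$ where only $a$ is $1$, and $y$ where only $b$ is $1$. The resulting sentence expresses $\neg(x\wedge y)$ or $x\ne y$. For $n\ge3$, define the following bases, with indices in $\{1,\dots,n\}$.

*If $\neg(x\wedge y)$ is expressible,* let $K=\{x_i=1:i\le n\}$ and $\Gamma=\{\neg(x_i\wedge x_j):i\ne j\}$. Put $\Gamma'=\{x_i=0:i\ge2\}$. By (†), $K\circ\Gamma'\equiv\Gamma'\cup\{x_1=1\}$, which is consistent with $\Gamma$. The zero vector satisfies $\Gamma'$ but not $K\circ\Gamma'$, so Lemma 2 excludes it from $K\circ\Gamma$. The all-one vector violates $\Gamma$.

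*If $x\ne y$ is expressible,* let $K=\{y_{ij}\ne y_{ji}:i<j\}$ and $\Gamma=\{y_{ij}\ne x_i:i\ne j\}$. For $c\in\{0,1\}$, put $\Gamma'=\{y_{ij}=1-c: i,j\ge2,\ i\ne j\}$. By (†),
$$K\circ\Gamma'\equiv\Gamma'\cup\{y_{1j}\ne y_{j1}:j\ge2\}.$$
This is consistent with $\Gamma$, as $x=(1-c,c,\dots,c)$ shows. The model of $\Gamma$ with $x=(c,\dots,c)$ satisfies $\Gamma'$ but not $K\circ\Gamma'$, so Lemma 2 excludes it from $K\circ\Gamma$.

In both cases, the models of $K\circ\Gamma$ correspond to a non-empty set $X$ of non-constant vectors $x\in\{0,1\}^n$. By (N) and (G4), $X$ is closed under permuting coordinates.

For $n=3$, the set $X$ contains all vectors of weight one or all of weight two. The meet, join, majority and parity of these three vectors are constant. So $\Lambda$ belongs to no Schaefer class.

If $\Lambda$ has arity at most $k\ge1$, take $n=2k+1$. Some member of $X$ has $k$ entries with the same value $c$. By (P), write $K\circ\Gamma$ over $\mathrm{sig}(K\cup\Gamma)$. On models of $\Gamma$, each of its sentences depends on at most $k$ entries of $x$. By permutation invariance, each sentence is then true at $(c,\dots,c)$. Thus $X$ contains a constant vector, a contradiction. ∎

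### 7.2 Ontology Languages

We use the usual syntax of $\mathcal{SROIQ}$ [11], with universal role $U$. We drop its global restrictions on role axioms, so that any finite set of axioms is a base.

**Theorem 14.** *Over a countably infinite domain, no AGM operator satisfies (N) and (P) in any of the following logics:*

*(a) a fragment of first-order logic whose sentences are preserved under binary direct products and include facts $A(a)$, inclusions $A\sqsubseteq B$ and disjointness axioms $A\sqcap B\sqsubseteq\bot$;*

*(b) a fragment of $\mathcal{SROIQ}$ without $U$ that contains the concept inclusions of $\mathcal{EL}_\bot$;*

*(c) a fragment of $\mathcal{SROIQ}$ that contains the concept and role inclusions of $\mathcal{ALCH}$ with $U$.*

Case (a) covers DL-Lite$_{core}$ and DL-Lite$_{\mathcal R}$, as well as Datalog and existential rules with negative constraints. Case (b) covers $\mathcal{EL}_\bot$, $\mathcal{ALC}$, $\mathcal{SHIQ}$ and $\mathcal{SHOIQ}$. Case (c) covers $\mathcal{SROIQ}$ itself.

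All three use one configuration. Let $K_1,K_2,K_3$ be signature-disjoint copies of a consistent base, and let $K$ be their union. Let $\sigma$ be the renaming that swaps the first two copies. Let $X$ be a finite set of further symbols, and let $\Gamma$ be a consistent base over $\mathrm{sig}(K_1\cup K_2)\cup X$. We call $\Gamma$ a *symmetric conflict* if $\sigma\Gamma\equiv\Gamma$, the base $K\cup\Gamma$ is inconsistent, and

> (∗) every interpretation violating $K_2$ can be made a model of $\Gamma\cup K_1$ by changing values only on $\mathrm{sig}(K_1)\cup X$.

**Lemma 15 (forced disjunction).** *Let an AGM operator satisfy (N) and (P), let $\Gamma$ be a symmetric conflict, and put $D=K\circ\Gamma$.*

1. *$D$ has models violating $K_1$ and models violating $K_2$, but none violating both.*
2. *Some $\omega\models D$ violating $K_2$ has the following property: every model of $\Gamma\cup K_1$ that differs from $\omega$ only on $\mathrm{sig}(K_1)$ satisfies $D$.*

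*Proof.* By (P), $D\equiv\Delta\cup K_3$ with $\Delta$ over $\mathrm{sig}(K_1\cup K_2)\cup X$. The base $D$ is consistent, inconsistent with $K$, and invariant under $\sigma$. So it has models violating $K_1$ and models violating $K_2$.

Let $\tau$ swap the first copy with the third, and $X$ with a fresh copy $X'$. Then $K\circ\tau\Gamma\equiv\tau D\equiv\tau\Delta\cup K_1$.

Take any $\omega\models D$ violating $K_2$. By (∗), renamed by $\tau$, we can change $\omega$ on $\mathrm{sig}(K_3)\cup X'$ so that it satisfies $\tau\Gamma\cup K_3$. It still satisfies $D$. Now $\omega\models D\cup\tau\Gamma$, and hence $\tau\omega\models\tau D\cup\Gamma$. Lemma 2 gives
$$D\cup\tau\Gamma\equiv\tau\Delta\cup K_1\cup\Gamma.$$
Thus $\omega\models K_1$. Since we did not change $\mathrm{sig}(K_1)$, this proves the first claim. The second follows from the same equivalence, because $\tau\Delta$ mentions no symbol of $K_1$. ∎

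*Proof of Theorem 14.* In each case we construct a model of $D$ violating both $K_1$ and $K_2$. We write $D$ as $\Delta\cup K_3$, as above. Binary products and disjoint unions of our interpretations are countably infinite, so they can be copied onto the fixed domain.

**(a)** Take $K_i=\{A_i\sqsubseteq B_i\}$, $X=\{a\}$ and
$$\Gamma=\{A_1(a),\ A_2(a),\ B_1\sqcap B_2\sqsubseteq\bot\}.$$
This is a symmetric conflict: for (∗), choose $d\in A_2\setminus B_2$ and set $a=d$ and $A_1=B_1=\{d\}$. Let $I\models D$ violate $K_1$ at $d$, and let $J\models D$ violate $K_2$ at $e$. The product $I\times J$ satisfies $D$. It violates $K_1$ at $(d,a^J)$ and $K_2$ at $(a^I,e)$.

**(b)** Take the same $K_i$, $X=\{t\}$ and
$$\Gamma=\{\top\sqsubseteq\exists t.(A_1\sqcap A_2),\ B_1\sqcap B_2\sqsubseteq\bot\}.$$
For (∗), set $A_1=B_1=\{d\}$ as before and make $t$ total. The base $D$ mentions neither individual names nor $U$, so it is preserved under disjoint unions. The disjoint union of a model violating $K_1$ and a model violating $K_2$ violates both.

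**(c)** Take $K_i=\{r_i\sqsubseteq s_i\}$, $X=\{A\}$ and
$$E_i=\exists r_i.A\sqcap\forall s_i.\neg A,\qquad\Gamma=\{\top\sqsubseteq\exists U.(E_1\sqcup E_2)\}.$$
A non-empty $E_i$ refutes $K_i$. For (∗), choose $(d,e)\in r_2\setminus s_2$ and set $A=\{e\}$ and $r_1=s_1=\emptyset$. So $\Gamma$ is a symmetric conflict.

Let $\omega$ be as in Lemma 15(2). It satisfies $K_1$, so $E_2$ is non-empty in it. Write $\omega[Q,Q']$ for the result of setting $r_1=Q$ and $s_1=Q'$. The lemma gives
$$\omega[Q,Q]\models D\quad\text{for every binary relation }Q.\tag{2}$$

The base $\Delta$ uses only the names $r_1,s_1,r_2,s_2,A$. By inverting role inclusions, we may assume that none has $s_1^-$ on its right. Call a word of roles *fixed* if it avoids $r_1,s_1$ and their inverses; the empty word denotes the identity. Consider the fixed contiguous subwords of left-hand sides in $\Delta$. For each that denotes a non-empty relation in $\omega$, choose a witness pair. Let $F$ be the finite set of elements in these pairs.

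Let $T$ be the total relation. Choose an infinite set $Z$, disjoint from $F$, whose elements belong to the same subconcepts of $\Delta$ in $\omega[T,T]$. Choose distinct $z,z'\in Z$, and put
$$T'=T\setminus\{(z,z')\},\qquad\omega^*=\omega[T,T'].$$
Then $\omega^*$ satisfies $K_3$ and violates $K_1$ and $K_2$. It remains to show $\omega^*\models\Delta$.

*Concept inclusions.* By induction, every subconcept has the same extension in $\omega^*$ as in $\omega[T,T]$. Indeed, $z$ loses one $s_1$-successor but keeps infinitely many that belong to the same subconcepts. The same holds for $z'$ and $s_1^-$, and no loop is removed.

*Role axioms.* The roles of $\omega^*$ lie between those of the models $\omega[T',T']$ and $\omega[T,T]$. Reflexivity is inherited from the first. Disjointness, asymmetry, irreflexivity, and inclusions with a right-hand side other than $s_1$ are inherited from the second. We count symmetry and transitivity as inclusions.

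This leaves inclusions $w\sqsubseteq s_1$, which can fail only if $(z,z')\in w$ in $\omega^*$. Suppose this happens, and write
$$w=w_0\rho_1w_1\cdots\rho_kw_k,$$
where the $w_j$ are fixed and $\rho_j\in\{r_1,s_1,r_1^-,s_1^-\}$. All $w_j$ denote non-empty relations. There are four cases.

- Let $k=0$, or let $k=1$ and $\rho_1\in\{s_1,s_1^-\}$. Then $(z,z')\in w$ also holds in $\omega[T',T']$, contradicting (2).
- Let $k\ge2$. Reroute the path from $z$ to $z'$ through the witness pairs for $w_1,\dots,w_{k-1}$. Every $\rho_j$-step now has an endpoint in $F$, so the path exists in $\omega[T',T']$. This contradicts (2).
- Let $k=1$ and $\rho_1=r_1$. With $Q$ the identity, $\sigma(\omega[Q,Q])$ is a model of $D$ violating $K_1$. In it, $w_0$ and $w_1$ are reflexive, so $r_1\subseteq w\subseteq s_1$, a contradiction.
- Let $k=1$ and $\rho_1=r_1^-$. Choose $(z,y)\in w_0$, let $(d,e)$ be the witness pair for $w_1$, and put $Q=\{(d,y)\}$. In $\omega[Q,Q]$ we have $(z,e)\in w\subseteq Q$. Hence $z=d\in F$, a contradiction.

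Thus $\omega^*\models D$, contrary to Lemma 15. ∎

## 8 Related Work

The closest work is that of Falakh, Rudolph and Sauerwald [7], superseded by their revised treatment [8]. They determine when *every* AGM operator of a logic is total preorder representable. Cyclic operators were exhibited earlier in [5, 6] to motivate (Acyc). Theorem 9 concerns the opposite situation, in which natural requirements can be met by cyclic operators only.

Parikh's postulate has been characterized in classical logic [2, 17] and studied for Horn contraction [21]. Kern-Isberner and Brewka [13] use additivity to define splittings of ranking functions, whereas Theorem 3 derives additivity from postulates. Invariance of revision under changes of language was studied by Marquis and Schwind [15].

Sums of skew-symmetric comparisons are known from Fishburn's non-transitive conjoint measurement [9]. Deriving weights by merging independent instances is an idea from social choice, found in Young's work on scoring rules [22] and, with ordered abelian groups, in Pivato's [18]. The lattice of optimal solutions used in Proposition 10 is a standard feature of submodular minimization [20].

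Creignou, Papini, Pichler and Woltran [3] adapt classical operators to propositional fragments and show that several adaptations lose supplementary postulates. Zheleznyakov, Kharlamov, Nutt and Calvanese [23] prove inexpressibility in DL-Lite for a catalogue of distance-based semantics. Theorems 13 and 14 apply to every operator satisfying the stated postulates, however it is constructed.

## 9 Conclusion

In logics with a vocabulary, neutral modular AGM revision is weighted voting among the components of a base. Requiring transitivity reduces it to cost minimization. In the logic of equations over a finite set of at least two values, that requirement eliminates all such operators, so non-transitive assignments are needed.

In the ontology languages of Theorem 14, even non-transitive assignments do not suffice. An AGM operator for these languages that satisfies Parikh's postulate must distinguish symbols by their names.

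Our classification leaves open Boolean constraint logics of unbounded arity outside the Schaefer classes, and general constraint logics over larger value sets. It also remains open how far the impossibility results persist when an operator may introduce auxiliary symbols that are hidden from the postulates.
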